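# On the critical bandwidth of kernel density estimators with the uniform, Epanechnikov and related kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The critical bandwidth is the smallest bandwidth for which a kernel density estimator has at most $k$ modes. Coudret, Durrieu and Saracco proved that, with the uniform kernel, it is nondecreasing in the sample size. We find its almost sure limit for every density. When the support is an interval, this limit is its length. We then consider the kernels proportional to $(1-4t^2)^\theta$ on $[-\frac12,\frac12]$. If $0\le\theta<1$, the critical bandwidth stays away from $0$ and the estimator is $L_1$-inconsistent for every density. If $\theta\ge1$, the bandwidth tends to $0$ and the estimator is consistent, provided that the density has $j\le k$ modes and is regular: positive inside a compact interval and zero outside, $C^2$ on it, with nondegenerate stationary points and nonzero slopes at the ends. For such densities and the Epanechnikov kernel ($\theta=1$), the exact order of the critical bandwidth is $n^{-1/5}$ if $j=1$ and $n^{-1/(4j-1)}$ if $j\ge2$.

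## 1. Introduction

Let $X_1,X_2,\dots$ be independent random variables with density $f$. Given a kernel $K$ and a bandwidth $h>0$, the estimator of Rosenblatt (1956) and Parzen (1962) is
$$\hat f_{K,h}(t)=\frac1{nh}\sum_{i=1}^nK\Big(\frac{t-X_i}{h}\Big).$$
We write $N(g)$ for the number of modes of a function $g$. Precisely, it is the supremum of the $q$ for which there are $s_0<t_1<s_1<\dots<t_q<s_q$ with $g(t_i)>\max\{g(s_{i-1}),g(s_i)\}$ for all $i$. For $k\ge1$, the critical bandwidth of Silverman (1981) is
$$h_{crit,k}=\inf\{h>0: N(\hat f_{K,h})\le k\}.$$

With the Gaussian kernel and a regular density having at most $k$ modes, $h_{crit,k}$ is of order $n^{-1/5}$ (Mammen et al., 1992). Consistency of the resulting estimator is studied by Futschik and Isogai (2006). With the uniform kernel, Coudret et al. (2012) proved that $h_{crit,k}$ is nondecreasing in $n$, so that it cannot tend to $0$. Their theorem does not give the limit, does not establish inconsistency, and concerns one kernel.

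That kernel is the first member of the family of densities
$$K_\theta(t)=c_\theta(1-4t^2)^\theta\,\mathbf 1_{[-\frac12,\frac12]}(t),\qquad\theta\ge0,$$
which also contains the Epanechnikov ($\theta=1$) and biweight ($\theta=2$) kernels. Hall et al. (2004) showed that for such kernels the number of modes need not be monotone in $h$. For a regular unimodal density, they obtained a limit law at scale $n^{-1/5}$ for a variant of $h_{crit,1}$ that bounds it from above. Their smoothness condition admits the biweight kernel but excludes every $\theta<2$. Expected numbers of extrema of kernel estimators are studied by Mammen (1995).

In Section 2 we compute the limit of $h_{crit,k}$ for the uniform kernel, and we prove inconsistency for all $\theta<1$ and all $f$. In Section 3 we show that, for regular densities, the threshold $\theta=1$ is sharp. Our main result, Theorem 3, gives the exact order of $h_{crit,k}$ at the threshold. Unlike the Gaussian order, it depends on the number of modes of $f$.

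## 2. Properties for the uniform kernel and for $\theta<1$

From now on $K=K_\theta$ and $\hat f_h=\hat f_{K,h}$. For a set $S\subset\mathbb R$, let $Q(S,h)$ be the supremum of the $q$ for which there are $y_1,z_1,\dots,y_q,z_q\in S$ with
$$y_1<z_1+h<y_2<z_2+h<\dots<y_q<z_q+h.\tag{1}$$
We put
$$\ell_k(S)=\inf\{h>0:Q(S,h)\le k\},\qquad \inf\emptyset=\infty,$$
and $\mathbf X_n=\{X_1,\dots,X_n\}$. The first assertion below restates Proposition 2 of Coudret et al. (2012).

**Proposition 1.** *If $\theta=0$, then $N(\hat f_h)\ge q$ if and only if some points of $\mathbf X_n$ satisfy (1) with each inequality $y_i<z_i+h$ weakened to $y_i\le z_i+h$. If $0\le\theta<1$, then $N(\hat f_h)\ge Q(\mathbf X_n,h)$.*

The proof is in Appendix A.1.

**Theorem 1.** *Let $f$ be any density, let $S$ be the support of the law of $X_1$, and let $k\ge1$. Then $\ell_k(S)>0$. It is infinite if $S$ is unbounded, and it equals the length of $S$ if $S$ is an interval. Moreover, almost surely:*

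1. *if $\theta=0$, then $h_{crit,k}\uparrow\ell_k(S)$ as $n\to\infty$;*
2. *if $0\le\theta<1$, then $\liminf_n h_{crit,k}\ge\ell_k(S)$ and $\liminf_n\|\hat f_{h_{crit,k}}-f\|_1>0$.*

The proof is in Appendix A.2.

For example, with the uniform kernel and normal data, $h_{crit,k}\to\infty$ for every $k$. If $S=[0,1]\cup[10,11]$, the limit is $11$ for $k=1$ and $1$ for $k\ge2$.

## 3. Properties for $\theta\ge1$

To exclude modes caused by sparse tails, we use a condition close to those of Mammen et al. (1992) and Hall et al. (2004).

**(R)** The density $f$ vanishes outside a compact interval $[\alpha,\beta]$ and is positive on $(\alpha,\beta)$. Its restriction to $[\alpha,\beta]$ is $C^2$, with $f'(\alpha)>0>f'(\beta)$, and $f''\ne0$ at every zero of $f'$.

Under (R), $f$ has a finite number $j$ of modes, and it has $m=2j-1$ stationary points $x_1<\dots<x_m$ in $(\alpha,\beta)$.

**Theorem 2.** *Assume (R), $k\ge j$ and $\theta>1$. Then $h_{crit,k}\to0$ almost surely.*

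The proof is in Appendix A.3. It uses Lipschitz truncation by a maximal function, as in Acerbi and Fusco (1984).

**Theorem 3.** *Assume (R), $k\ge j$ and $\theta=1$. Put*
$$r_n=n^{-1/\max(5,\,4j-1)}.$$
*For every $\varepsilon>0$ there is $C<\infty$ such that*
$$\liminf_{n\to\infty}\mathbb P\big(C^{-1}r_n\le h_{crit,k}\le Cr_n\big)\ge1-\varepsilon .$$

The proof is in Appendices A.4–A.7.

*Remark 1.* The exponent has the following informal explanation. Near a stationary point, $\hat f_h'$ resembles a random walk with a drift of order $h^2$ per step. It crosses zero only once with probability of order $h^2$. There are about $nh$ distinguishable bandwidths of order $h$, so about $nh\cdot h^{2(2j-1)}=nh^{4j-1}$ of them are good at all stationary points together. Below $n^{-1/5}$, noise creates modes on a larger scale. The search for such exceptional bandwidths is akin to the work of Dalang and Mountford (1997, 2002) on points of increase of the Brownian sheet. We do not use their results.

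**Corollary 1.** *Assume (R), $k\ge j$ and $\theta\ge0$. The following are equivalent:*

1. *$\theta\ge1$;*
2. *$h_{crit,k}\to0$ in probability;*
3. *$\|\hat f_{h_{crit,k}}-f\|_1\to0$ in probability.*

The proof is in Appendix A.8.

Thus the critical bandwidth should be avoided for every $\theta<1$. With the Epanechnikov kernel and a regular density, it has the usual order $n^{-1/5}$ for one mode, but the larger orders $n^{-1/7},n^{-1/11},\dots$ for two, three, … modes. No fixed increase of $k$ changes these orders. We do not determine the limit for $0<\theta<1$, nor the rate for $\theta>1$.

## Appendix A. Proofs

Given $(t,h)$, we always write $a=t-h/2$ and $b=t+h/2$. The letters $c,C$ denote positive constants that may change from line to line.

### A.1. Proof of Proposition 1

If $\theta=0$, then
$$nh\hat f_h(t)=\#\{i:X_i-h/2\le t\}-\#\{i:X_i+h/2<t\}.$$
So if $s<t<s'$ and $\hat f_h(t)>\max\{\hat f_h(s),\hat f_h(s')\}$, there is a point $X_i-h/2$ in $(s,t]$ and a point $X_l+h/2$ in $[t,s')$. Conversely, $\hat f_h$ is strictly larger at $X_i-h/2$ than just before, and strictly larger at $X_l+h/2$ than just after. This proves the first assertion, and the second for $\theta=0$.

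If $0<\theta<1$, the right derivative of $\hat f_h$ is $+\infty$ at each $X_i-h/2$, and the left derivative is $-\infty$ at each $X_l+h/2$. Under (1), each of the disjoint intervals $[y_i-h/2,z_i+h/2]$ therefore contains a rise followed by a fall. ∎

### A.2. Proof of Theorem 1

If a set contains $k+1$ points at mutual distances larger than $h$, the choice $y_i=z_i$ gives $Q>k$. Hence $\ell_k(S)>0$, and $\ell_k(S)=\infty$ for unbounded $S$. If $S$ is an interval of length $d$, then $Q(S,h)=1$ for $h\ge d$. For $h<d$, the set $S\cap(S+h)$ contains an interval, so $Q(S,h)=\infty$. Thus $\ell_k(S)=d$.

Almost surely, the $X_i$ are distinct and form a dense subset of $S$. Fix $0<H<\ell_k(S)$. The sets $O_n=\{h>0:Q(\mathbf X_n,h)>k\}$ are open and increase with $n$. They cover $(0,H]$, because the inequalities (1) are strict. Also, $O_{k+1}$ contains an interval $(0,h_0)$. By compactness, $O_n\supset(0,H]$ for large $n$. Proposition 1 now gives $\liminf h_{crit,k}\ge\ell_k(S)$ for $0\le\theta<1$.

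Let $\theta=0$. By Proposition 1, $N(\hat f_h)$ is nondecreasing in $n$, and so is $h_{crit,k}$. Only countably many points of $S$ are not limits of smaller points of $S$, and almost surely no $X_i$ is one of them. In a weakened chain from Proposition 1, we can therefore replace each $y_i$ by a slightly smaller point of $S$ and obtain (1). So $N(\hat f_h)\le Q(S,h)$ for all $n$ and $h$, and $h_{crit,k}\le\ell_k(S)$.

For inconsistency, let $\varphi_f,\varphi_K,\varphi_n$ be the characteristic functions of $f$, $K$ and the empirical measure. Choose $\xi\neq0$ with $\varphi_f(\xi)\ne0$. For $h\ge H$,
$$\|\hat f_h-f\|_1\ge|\varphi_f(\xi)|-|\varphi_n(\xi)|\sup_{h'\ge H}|\varphi_K(h'\xi)|.$$
The supremum is less than $1$ since $K$ is a density, and $\varphi_n(\xi)\to\varphi_f(\xi)$ almost surely. ∎

### A.3. Proof of Theorem 2

Choose $\rho>0$ such that the intervals $I_i=[x_i-2\rho,x_i+2\rho]$ are disjoint subsets of $(\alpha,\beta)$ on which $f''\neq0$.

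We first make an observation valid for all $\theta\ge1$. The function $\hat f_h$ is nondecreasing on $(-\infty,\alpha]$ and nonincreasing on $[\beta,\infty)$. Let $h$ be small, and let $t\in[\alpha,\beta]$ be at distance at least $\rho$ from all $x_i$. Then $g(t,h)=\mathbb E\hat f_h'(t)$ has the sign of $f'(t)$, and $|g(t,h)|\ge c$. (Jumps of $f$ at $\alpha$ or $\beta$ contribute terms of the same sign.) Since $K'$ has bounded variation,
$$|\hat f_h'(t)-g(t,h)|\le Ch^{-2}\|\mathbb F_n-\mathbb F\|_\infty,\tag{2}$$
where $\mathbb F_n$ and $\mathbb F$ are the empirical and true distribution functions. When this bound is less than $c$, we have $N(\hat f_h)=j$ as soon as $\hat f_h'$ changes sign exactly once in each $[x_i-\rho,x_i+\rho]$.

Now let $\theta>1$. For $|t-x_i|\le\rho$ and small $h$, we have $g(t,h)=\int K(y)f'(t-hy)\,dy$. So $|\partial_tg|\ge c_0>0$, and $\partial_hg\to0$ uniformly as $h\to0$ by the symmetry of $K$. Fix $H$ so small that all this holds for $h\le2H$, with $|\partial_hg|\le c_0/16$. We work on $[\alpha,\beta]\times[H,2H]$ and put $D=\hat f_h'(t)-g(t,h)$.

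Let $\eta>0$. We claim that almost surely, for large $n$, there is $\phi\ge0$ with $\int\phi\le\eta^2$ such that $|D|\le\eta$ and
$$|D(t',h')-D(t,h)|\le\eta\big(|a'-a|+|b'-b|\big)+\Big|\int_a^{a'}\phi\Big|+\Big|\int_b^{b'}\phi\Big|.\tag{3}$$
Indeed, $\hat f'_h(t)=n^{-1}\sum_i\psi(a,b,X_i)$, where
$$\psi(a,b,x)=c\,(b-a)^{-2\theta-1}(2x-a-b)\,p(x-a)\,p(b-x),\qquad p(y)=y_+^{\theta-1}.$$
For $\zeta<H/4$, let $p_\zeta$ be a nondecreasing $C^1$ function equal to $p$ outside $(0,\zeta)$, and define $\psi_\zeta$ accordingly. By the uniform law of large numbers, the centred empirical mean of $\psi_\zeta$ tends to $0$ in $C^1$, almost surely. Put $\omega=|p'-p_\zeta'|$, so that $\int\omega\le2\zeta^{\theta-1}$. With $C$ independent of $\zeta$, we have $|\psi-\psi_\zeta|\le C\zeta^{\theta-1}$ and
$$|\partial_a(\psi-\psi_\zeta)|\le C\zeta^{\theta-1}+C\omega(x-a),\qquad|\partial_b(\psi-\psi_\zeta)|\le C\zeta^{\theta-1}+C\omega(b-x).$$
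Integrate along segments and use that $f$ is bounded. For small $\zeta$, the claim follows with $\phi(y)=Cn^{-1}\sum_i\{\omega(X_i-y)+\omega(y-X_i)\}$.

Let $\mathcal E$ be the set of points lying in a closed interval on which the average of $\phi$ exceeds $\eta$. By the Hardy–Littlewood inequality, $\mathcal E$ has measure at most $2\eta$. If $a,b\notin\mathcal E$, then (3) gives, for all $(t',h')$,
$$|D(t',h')-D(t,h)|\le4\eta|t'-t|+2\eta|h'-h|.\tag{4}$$
By the extension theorem of McShane (1934) and truncation, there is a function $\tilde D$ that equals $D$ on $\{a,b\notin\mathcal E\}$, satisfies (4) everywhere, and is bounded by $\eta$.

For small $\eta$, the function $g+\tilde D$ has, for each $h$, a unique zero $\tau_i(h)$ in $[x_i-\rho,x_i+\rho]$. Moreover, $\tau_i$ is Lipschitz with constant $(c_0/8)/(c_0/2)=1/4$. The maps $h\mapsto\tau_i(h)\pm h/2$ thus multiply distances by at least $1/4$. So the set of $h$ for which one of these $2m$ points lies in $\mathcal E$ has measure at most $16m\eta$, which is less than $H$ for small $\eta$.

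Take $h\in[H,2H]$ outside this set. Then $\hat f_h'(\tau_i(h))=0$. By (4) and $|\partial_tg|\ge c_0$, this is the only zero in $[x_i-\rho,x_i+\rho]$. Hence $N(\hat f_h)=j$ and $h_{crit,k}\le2H$ for large $n$. Finally, $H$ was arbitrarily small. ∎

### A.4. Lemmas on Poisson processes

Let $\Pi$ be a Poisson process with finite mean measure $\Lambda$, and let $\bar\Pi=\Pi-\Lambda$. Let $|g|\le1$, $\xi=\int g\,d\bar\Pi$ and $s=1+(\int g^2d\Lambda)^{1/2}$. Splitting $\xi$ into many i.i.d. terms and applying the Berry–Esseen theorem shows that its distribution function is within $C/s$ of the normal one with the same variance. It follows that
$$\mathbb P(|\xi-y|\le1)\le Cs^{-1}(1+|y|/s)^{-2}.\tag{5}$$
This is immediate for $|y|\le4s$. Otherwise, write $\xi$ as a sum of two i.i.d. terms, one of which must exceed $|y|/4$ in absolute value. Apply Chebyshev's inequality to that term and Berry–Esseen to the other.

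Fix $\nu,\kappa>0$. A *$T$-walk* is a process
$$W(s)=\pm\Big(R(s)-\int_0^s\gamma\Big),$$
where, in some filtration, $R$ is a Poisson process with deterministic intensity, the slope $\gamma$ is adapted, and both the intensity and the slope lie within $\kappa T^{-1/2}$ of $\nu$. A walk given only on $[0,T]$ is continued with intensity and slope $\nu$. A $T$-walk is also a $T'$-walk for $T'\le T$. Its increments after a stopping time form, conditionally, a $T$-walk.

**Lemma 1.** *(a) A $T$-walk satisfies $\mathbb P(\sup_{[0,T]}W\le w)\le C(1+w)T^{-1/2}$ for $w\ge0$.*

*(b) Consider $q$ $T$-walks with deterministic slopes, $T\ge1$, that count the points of $\Pi$ in disjoint sets. Let $A$ be the event that they all stay at most $1$ on $[0,T]$. If $|g|\le C_0T^{-1/2}$ and $\int g^2d\Lambda\le C_0$, then*
$$\mathbb E\Big[\mathbf 1_A\exp\Big|\int g\,d\bar\Pi\Big|\Big]\le CT^{-q/2}.$$

*Proof.* (a) We may assume that $T$ is large and $w\le\sqrt T$. Let $\zeta=C_1T^{-1/2}$ and let $r$ be the intensity. The compensator of $e^{\zeta W}$ has density
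$$e^{\zeta W}\{r(e^{\pm\zeta}-1)\mp\zeta\gamma\}\ge e^{\zeta W}\{\nu\zeta^2/4-2\kappa\zeta T^{-1/2}\}\ge e^{\zeta W}/T,$$
if $C_1$ and then $T$ are large. Let $\tau$ be the minimum of $T$ and the exit time from $[-\sqrt T,w]$, and let $\phi(y)=1-e^{\zeta(y-w-1)}$. Optional stopping gives
$$\mathbb E[\phi(W(\tau))+c\tau/T]\le\phi(0)\le\zeta(1+w).$$
The variable in brackets is nonnegative, since jumps have size $1$. On the event in question it is bounded below by a positive constant, because either $\tau=T$ or $W(\tau)\le-\sqrt T$.

(b) We have $\mathbb E[\mathbf 1_Ae^{\int g\,d\bar\Pi}]=e^{\int(e^g-1-g)d\Lambda}\,\mathbb P_g(A)$, where under $\mathbb P_g$ the mean measure is $e^g\Lambda$. Under $\mathbb P_g$ the walks are independent $T$-walks with a larger $\kappa$. Apply (a), and repeat with $-g$. ∎

**Lemma 2.** *Let $R_0,R_1,R_2$ be independent Poisson processes, the intensity of $R_2$ being at least $\nu/4$. Suppose that $W_i(s)=\sigma(R_0(s)+R_i(s)-\lambda_is)$, $i=1,2$, are $L$-walks, where $\sigma=\pm1$ and the $\lambda_i$ are constants. There is $\chi\in(0,1/2]$, depending only on $\nu$ and $\kappa$, such that for $w\ge1$ and $0\le T\le L$,*
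$$\mathbb P\Big(\sup_{[0,L]}W_1\le w,\ \sup_{[0,T]}W_2\le w\Big)\le\frac{Cw}{\sqrt L}\Big(\frac{w^2}{1+T}\Big)^{\chi}.$$

*Proof.* By monotonicity and Lemma 1(a), we may assume that $w$ is large and $4w^2\le T\le L/2$. Put $s_l=4^lw^2$, and let $p$ be the largest integer with $s_p\le T$. Bars denote centring. Call $l\in\{1,\dots,p\}$ *calm* if
$$|\bar R_0(s_l)|+|\bar R_2(s_{l-1})|\le C_1\sqrt{s_l}.$$
With $s_{-1}=0$, we have
$$\sum_{l=1}^p\frac{|\bar R_0(s_l)|+|\bar R_2(s_{l-1})|}{\sqrt{s_l}}\le2\sum_{i\in\{0,2\}}\sum_{l=0}^p\frac{|\bar R_i(s_l)-\bar R_i(s_{l-1})|}{\sqrt{s_l}}.$$
The terms on the right are independent and have bounded exponential moments. So the event $B$ that fewer than $p/2$ indices are calm has probability at most $C^{p+1}e^{-C_1p/2}$. This is at most $16^{-p}$ for large $C_1$.

Condition on $R_0$, on $R_1$, and on $R_2$ up to time $s_{l-1}$. This determines whether $l$ is calm. If it is, then $W_2(s_l)>w$ with conditional probability at least $c$. This follows from the normal approximation of $\bar R_2(s_l)-\bar R_2(s_{l-1})$, since $|\mathbb EW_2(s_l)|+w\le C\sqrt{s_l}$. Hence $B^c$ contributes at most $(1-c)^{p/2}Cw/\sqrt L$ to the probability in the lemma.

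By Lemma 1(a) applied after time $T$ and the Cauchy–Schwarz inequality, $B$ contributes at most
$$CL^{-1/2}\,\mathbb E[\mathbf 1_B(w+|W_1(T)|)]\le C4^{-p}\sqrt{T/L}\le C2^{-p}w/\sqrt L.$$
Since $4^{p+1}>T/w^2$, the lemma follows. ∎

Put $w_0=2\nu+2$. A *sweep* of a process is a time interval without jumps during which it moves from one end of $[-w_0,w_0]$ to the other.

**Lemma 3.** *If $W$ is a $T$-walk and $z\in\mathbb R$, the probability that $z+W$ has at most $k$ sweeps in $[0,T]$ is at most $C_k(1+|z|)T^{-1/2}$.*

*Proof.* We may assume that the intensity and the slope lie in $[\nu/2,2\nu]$. There is a constant $s_*$ with the following property. After any stopping time at which $|z+W|\le1$, a sweep occurs within time $s_*$ with conditional probability at least $c$. Indeed, it suffices to have exactly $\lceil w_0+1+2\nu\rceil$ jumps in the first unit of time and none during the rest of this period.

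Let $\tau_0$ be the first time at which $|z+W|\le1$, and let $\tau_l$ be the first such time after $\tau_{l-1}+s_*$. The process cannot jump over $[-1,1]$. So Lemma 1(a) gives, for $s\le T$,
$$\mathbb P(\tau_0>s)\le C(1+|z|)s^{-1/2},\qquad\mathbb P(\tau_l-\tau_{l-1}>s\mid\mathcal F_{\tau_{l-1}})\le Cs^{-1/2}.$$
Let $G$ be the number of intervals $[\tau_{l-1},\tau_{l-1}+s_*]$ needed to see a sweep in $k+1$ of them. It has exponential tails, and $\{G\ge l\}\in\mathcal F_{\tau_{l-1}}$. If there are at most $k$ sweeps in $[0,T]$, then $\tau_G>T$. Thus either $\tau_0>T/2$, or $\tau_l-\tau_{l-1}>T/(4l^2)$ for some $l\le G$. This has probability at most
$$CT^{-1/2}\Big(1+|z|+\sum_ll\,\mathbb P(G\ge l)\Big).\qquad∎$$

### A.5. Proof of Theorem 3: setting

Fix $\varepsilon>0$. Take $\rho$ as in A.3, so small that $\mathbb P(X_1\in\bigcup I_i)\le\varepsilon$. The total variation distance between the binomial law $(n,p)$ and the Poisson law of mean $np$ is at most $p$ (Barbour and Hall, 1984). So, with probability at least $1-\varepsilon$, the sample coincides on $\bigcup I_i$ with a Poisson process $\Pi$ of intensity $nf$. We work with $\Pi$ from now on. Its restrictions to the $I_i$ are independent.

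For $|t-x_i|\le\rho$ and $h\le2\rho$, the right derivative of $\hat f_h$ is $6Z_h(t)/(nh^2)$, where
$$Z_h(t)=\frac2h\int_{(a,b]}(x-t)\,\Pi(dx).$$
As $t$ increases, $Z_h$ jumps by $+1$ whenever $a$ or $b$ meets a point of $\Pi$. Between jumps it decreases at speed $n\gamma_h(t)$, where $\gamma_h(t)=2\Pi(a,b]/(nh)$.

Let $R^+(s)$ and $R^-(s)$ count the jumps of $Z_h$ within distance $s/n$ to the right and to the left of $t$. For fixed $(t,h)$ and $s<nh/2$, these are independent Poisson processes, with intensities $f(a\pm s/n)+f(b\pm s/n)$. We use the notation
$$\nu=2f(x_i),\qquad\sigma_i=-\operatorname{sign}f''(x_i),\qquad h\in[H,2H],\qquad\delta=H^2,$$
with $H$ small. We need three facts.

*The mean.* We have $\mu_h(t):=\mathbb EZ_h(t)=\frac{nh^2}6\int K(y)f'(t-hy)\,dy$. Hence
$$cn\delta\le-\sigma_i\mu_h'(t)\le Cn\delta\qquad(|t-x_i|\le\rho).\tag{6}$$
The unique zero of $\mu_h$ in this interval satisfies $t_i(h)=x_i+o(H)$, by the symmetry of $K$.

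*Fluctuations.* Let $\Omega_i(H,M)$ be the event that, for all $x\in I_i$, the $\bar\Pi$-measure of the interval between $x_i$ and $x$ is at most $M\sqrt{nH}(1+|x-x_i|/H)^{2/3}$ in absolute value. Kolmogorov's inequality on dyadic shells gives
$$\mathbb P(\Omega_i(H,M)^c)\le CM^{-2}\sum_{l\ge0}2^{l-4l/3}\le CM^{-2}.$$
On $\Omega_i(H,M)$, integration by parts gives, for all $h\in[H,2H]$ and $|t-x_i|\le\rho$,
$$|Z_h(t)-\mu_h(t)|+nH|\gamma_h(t)-\mathbb E\gamma_h(t)|\le CM\sqrt{nH}\,(1+|t-x_i|/H)^{2/3}.\tag{7}$$

*Spread of the level.* Let $F\subset(a,b]$ be an interval of length $H/8$. Given $\Pi$ outside $F$ and $\Pi(F)=q$, the variable $Z_h(t)$ is a constant plus a sum of $q$ bounded i.i.d. variables whose variance is bounded below. By Berry–Esseen, for every interval $J$ of length at most $1$,
$$\mathbb P\big(Z_h(t)\in J\mid\Pi|_{F^c},\ \Pi(F)=q\big)\le C(1+q)^{-1/2}.\tag{8}$$

### A.6. Proof of Theorem 3: upper bound

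Let $H=Dr_n$, with $D\ge1$ fixed. The constants below do not depend on $D$, but the meaning of "$n$ large" may. We have $nH^5\ge1$ and $nH\delta^m\ge1$. Put
$$L=\frac1{10\,\delta^2}\le\frac{nH}{10},\qquad J_i(h)=\Big\{t:|t-t_i(h)|\le\frac1{20\sqrt{nH^3}}\Big\}.$$
On $J_i(h)$ we have $|t-x_i|\le H/10$ and $|\mu_h(t)|\le C\sqrt{nH}$. Also, $n|J_i(h)|=\sqrt{nH}/(10\delta)$.

**Step 1: an event that forces a single crossing.** Let $\lambda=\nu+f''(x_i)h^2/6$. For $|t-x_i|\le H/5$, Taylor's formula gives
$$f(a)+f(b)=\lambda+f''(x_i)\{(t-x_i)^2+h^2/12\}+o(\delta),$$
$$\mathbb E\gamma_h(t)=\lambda+f''(x_i)\{(t-x_i)^2-h^2/12\}+o(\delta).$$
Therefore
$$\sigma_i\{\lambda-f(a)-f(b)\}\ge c\delta,\qquad\sigma_i\{\mathbb E\gamma_h(t)-\lambda\}\ge c\delta.\tag{9}$$
For $t\in J_i(h)$, let $A_i(t,h)$ be the event that, for both signs and all $s\le nH/10$,

- $R^\pm(s)\le(\lambda s-\frac12)_+$, if $\sigma_i=1$;
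- $R^\pm(s)\ge\lambda s+\frac12$ whenever $\lambda s\ge\frac14$, if $\sigma_i=-1$.

On this event, the $L$-walks $W^\pm(s)=\sigma_i(R^\pm(s)-\lambda s)$ stay at most $1$ on $[0,L]$. Put
$$G_i(t,h)=A_i(t,h)\cap\{\tfrac14\le Z_h(t)\le\tfrac12\},\qquad\Omega_i=\Omega_i\big(H,c_1\sqrt{nH^5}\big).$$

We claim that if $c_1$ is small, then on $G_i(t,h)\cap\Omega_i$ the function $Z_h$ changes sign exactly once in $[x_i-\rho,x_i+\rho]$. By (6) and (7), it has the sign of $\mu_h$ at distance at least $H/20$ from $t_i(h)$. So it suffices to consider $Z_h(t\pm s/n)$ for $s\le nH/10$. In this range $\sigma_i(\gamma_h-\lambda)>0$, by (7) and (9).

- Let $\sigma_i=1$. To the left, $Z_h\ge\frac14-R^-(s)+\lambda s>0$. To the right, $Z_h$ has no jump and decreases until $\lambda s=\frac12$. After that, $Z_h<\frac12+R^+(s)-\lambda s\le0$.
- Let $\sigma_i=-1$. To the right, $Z_h>\frac14+R^+(s)-\lambda s\ge0$. To the left, $Z_h$ is positive until the first jump, which occurs by the time $\lambda s=\frac14$. After that jump, $Z_h<\frac12-R^-(s)+\lambda s\le0$.

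This proves the claim.

Next we show that
$$\mathbb P(A_i(t,h))\ge c\delta^2.\tag{10}$$
The two sides are independent, so we need probability $c\delta$ for each. If $\sigma_i=1$, require no jump until $\lambda s=\frac12$. By the ballot theorem (Takács, 1967), a Poisson process of rate $\lambda'<\lambda$ stays below the line $\lambda s$ forever with probability $1-\lambda'/\lambda$. By (9), we can dominate the subsequent jumps by such a process with $\lambda'=\lambda-c\delta$.

If $\sigma_i=-1$, require two jumps before $\lambda s=\frac14$, and let $R$ count the jumps after that time. By (9), $\exp\{c\delta(\lambda s-R(s))\}$ is a supermartingale for small $c$. So $\lambda s-R(s)$ stays below $1$ with probability at least $1-e^{-c\delta}$. This proves (10).

Define
$$U_i(h)=n\int_{J_i(h)}\mathbf 1_{G_i(t,h)}\,dt,\qquad Y(H)=n\int_H^{2H}\prod_{i=1}^mU_i(h)\,dh.$$
The variable $Y(H)$ depends only on the points of $\Pi$ within distance $2H$ of the $x_i$.

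**Step 2: first moment.** Let $B$ be an event determined by the points within distance $H/16$ of the $x_i$, with $\mathbb P(B)\ge\varepsilon$. We show that
$$\mathbb E[Y(H)\mathbf 1_B]\ge c_\varepsilon\,nH\delta^m.\tag{11}$$
Fix $h$ and points $t_i\in J_i(h)$. Put $F_i=[x_i+H/8,x_i+H/4]$. The events $B$ and $A_i(t_i,h)$, $i\le m$, are independent, and none depends on $\Pi$ in $\bigcup F_i$.

Let $\xi_i$ be the centred contribution to $Z_h(t_i)$ of the points outside $F_i$. Lemma 1(b), with $T=L$, gives
$$\mathbb P\Big(\bigcap_iA_i(t_i,h),\ \max_i|\xi_i|>M\sqrt{nH}\Big)\le Ce^{-M}\delta^{2m}.$$
By (10), we can choose $M=M(\varepsilon)$ such that the intersection of $B$, all $A_i(t_i,h)$ and $\{\max_i|\xi_i|\le M\sqrt{nH}\}$ has probability at least $c_\varepsilon\delta^{2m}$.

On this event, the contribution of $F_i$ must still fall in a prescribed interval of length $1/4$, located within $(M+C)\sqrt{nH}$ of its mean. This has probability at least $c_\varepsilon/\sqrt{nH}$. To see it, split $\Pi|_{F_i}$ into independent processes of intensities $nf-1/H$ and $1/H$.

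- By Berry–Esseen, there is $l_0=l_0(M)$ such that the first contribution falls in any given interval of length $l_0$, within $(M+C+1)\sqrt{nH}$ of its mean, with probability at least $c_\varepsilon/\sqrt{nH}$.
- For each fixed $q$, the second process has exactly $q$ points with a fixed positive probability. Its contribution is then a sum of $q$ uniform variables on a subinterval of $[-1,1]$ of length at least $1/8$. For $q$ large enough, this sum has a density bounded below on an interval of length $l_0+1$.

Convolving the two gives the asserted bound. Thus $\mathbb P(B\cap\bigcap_iG_i(t_i,h))\ge c_\varepsilon(\delta^2/\sqrt{nH})^m$, and integration gives (11).

**Step 3: two-point estimate.** Fix $i$, $t\in J_i(h)$ and $t'\in J_i(h')$. Write $A,G$ for the events at $(t,h)$, and use primes for objects attached to $(t',h')$. Put $d=n|h-h'|$. The smaller and the larger of $n|a'-a|$ and $n|b'-b|$ are
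$$u=\big|\,n|t'-t|-d/2\,\big|,\qquad v=n|t'-t|+d/2 .$$
Let
$$\Delta=\frac{h'Z_{h'}(t')-hZ_h(t)}{2H}=\int g\,d\Pi .$$
On $(a,b]\cap(a',b']$, the function $g$ equals the constant $(t-t')/H$. Between $a$ and $a'$, and between $b$ and $b'$, we have $\frac14\le|g|\le1$. Elsewhere $g=0$. In particular, $\int g^2d\Lambda\le Cv$.

On $G\cap G'$ we have $|\Delta|\le1$. The events $A,A'$ and the variable $\Delta$ are determined by $\Pi|_{F_i^c}$ and $\Pi(F_i)$. Moreover, $\Pi(F_i)\ge cnH$ except with probability $e^{-cnH}$. So (8) gives
$$\mathbb P(G\cap G')\le\frac{C\,P}{\sqrt{nH}}+e^{-cnH},\qquad P:=\mathbb P(A\cap A',\ |\Delta|\le1).\tag{12}$$
We claim that
$$P\le C\delta^2(1+u)^{\chi-1}(1+v\wedge L)^{-\chi}(1+v)^{-1/2}\qquad\text{if }u\le L/10,\tag{13}$$
$$P\le C\delta^4v^{-1/2}\big(1+|\mathbb E\Delta|/\sqrt v\big)^{-2}\qquad\text{if }u>L/10.\tag{14}$$
The argument is symmetric in the two pairs and in the roles of $a$ and $b$. We therefore assume $b'-b=v/n$, and we let $F$ be the middle third of $[b,b']$. Then $\int_Fg^2d\Lambda\ge cv$.

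*Proof of (14).* Keep only the constraints that $W^\pm$ and $W'^\pm$ stay at most $1$ up to time $L/30$. These four walks count points in disjoint sets, none of which meets $F$. Let $\xi$ be the centred contribution of these sets to $\Delta$. Given the points in them, (5) bounds the probability of $|\Delta|\le1$ by
$$Cv^{-1/2}\big(1+|\mathbb E\Delta|/\sqrt v\big)^{-2}\big(1+|\xi|/\sqrt v\big)^2 .$$
Since $v>L/10$, Lemma 1(b), applied with $\xi/\sqrt L$ in the exponent, gives (14).

*Proof of (13).* Keep the constraint "at most $1$" for

- $W^-$ and $W'^+$ on $[0,L]$;
- $W'^-$ on $[0,u/3]$;
- $W^+$ on $[0,(v/3)\wedge L]$ if $v\ge12u$, and on $[0,u/3]$ otherwise.

None of these involves the interior of $F$. By (5), the condition $|\Delta|\le1$ therefore contributes a factor $C(1+v)^{-1/2}$. It remains to bound the probability of the retained constraints.

Up to time $u/3$, the four walks use disjoint sets. Let $A_0$ be the event that they stay at most $1$ until then. Restart $W^-$ at time $2u$, and restart $W'^+$ at time $s_0=2u-n(a'-a)\in\{u,3u\}$. If $v\ge12u$, also restart $W^+$ at time $2u$. Let $w$ be $1$ plus the sum of the absolute values of these walks at their restarting times.

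The increments after the restarts, over the retained ranges, are independent of $(A_0,w)$. They must stay at most $w$. This is required during a time at least $L/2$ for $W^-$ and $W'^+$, and at least $(v\wedge L)/6$ for $W^+$. The restarted $W^-$ is independent of the others. The restarted $W'^+$ and $W^+$ share the process of points to the right of $a+2u/n$, while their other components, to the right of $b'$ and of $b$, use disjoint sets.

By Lemmas 1(a) and 2, if $v\ge12u$, the conditional probability of these requirements is at most
$$Cw^{2+2\chi}L^{-1}(1+v\wedge L)^{-\chi}.$$
If $v<12u$, it is at most $Cw^2/L$. The walks have means $O(\sqrt u)$ at their restarting times. So Lemma 1(b), with $T=u/3$, gives
$$\mathbb E[\mathbf 1_{A_0}w^p]\le C(1+u)^{p/2-2}\qquad(2\le p\le3).$$
For $u\le3$ this bound is immediate. In both cases (13) follows.

**Step 4: second moment.** We integrate $P$ with respect to $n\,dt'$. The map $t'\mapsto u$ has speed $n$ and is at most four-to-one, and $v\ge\max(u,d/2)$. Splitting the integral at $u=d/2$, we see that (13) contributes at most $C\delta^2(1+d)^{-1/2}$.

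For (14), note that by (6) the map $t'\mapsto\mathbb E\Delta$ is monotone, with speed between $cn\delta$ and $Cn\delta$. Also
$$\partial_h\{h\mu_h(t)\}=\tfrac12nh\{f(b)-f(a)\}=O(nH^3),$$
so $|\mathbb E\Delta|\le C\delta d$ at $t'=t$. Hence there is $C_2$ such that $|\mathbb E\Delta|\ge c\delta v$ whenever $v\ge C_2d$. That region contributes at most
$$C\delta^4\int_0^\infty v^{-1/2}(1+c\delta\sqrt v)^{-2}dv\le C\delta^3 .$$
In the remaining region $d/2\le v\le C_2d$, and the change of variable $t'\mapsto\mathbb E\Delta/\sqrt d$ again gives $C\delta^3$.

Using (12) and integrating over $t$, we obtain
$$\mathbb E[U_i(h)U_i(h')]\le C\delta\{\delta+(1+d)^{-1/2}\}.$$
By independence in $i$,
$$\mathbb EY(H)^2\le CnH\delta^m\int_0^{nH}\{\delta+(1+y)^{-1/2}\}^m\,dy\le C(nH\delta^m)^2.\tag{15}$$
For $m=1$, the last step uses $\sqrt{nH}\le nH\delta$. For $m\ge3$, it uses the integrability of $(1+y)^{-m/2}$ and $nH\delta^m\ge1$.

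**Step 5: conclusion.** By (11), (15) and the Cauchy–Schwarz inequality, there is $p_\varepsilon>0$, independent of $D$, such that
$$\mathbb P(B\cap\{Y(H)>0\})\ge p_\varepsilon$$
for large $n$ and every $B$ as in Step 2. Put $H_l=32^lDr_n$ and $B_l=\{Y(H_0)=\dots=Y(H_{l-1})=0\}$. The event $B_l$ is determined by the points within $H_l/16$ of the $x_i$. So $\mathbb P(B_{l+1})\le\mathbb P(B_l)-p_\varepsilon$ as long as $\mathbb P(B_l)\ge\varepsilon$. Hence $\mathbb P(B_{l_*})<\varepsilon$ for $l_*=\lceil1/p_\varepsilon\rceil+1$.

The probability that some $\Omega_i$ fails at one of these scales is at most $C\sum_l(nH_l^5)^{-1}\le CD^{-5}$. This is less than $\varepsilon$ for large $D$. Finally, the right side of (2) is $O_{\mathbb P}(n^{-1/10})$, uniformly in $h\ge r_n$. By Step 1 and the observation in A.3, with probability at least $1-3\varepsilon-o(1)$ there is $h\le32^{l_*}Dr_n$ with $N(\hat f_h)=j\le k$. ∎

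### A.7. Proof of Theorem 3: lower bound

Since $N(\hat f_h)$ is not monotone in $h$, we must exclude all small bandwidths simultaneously.

**Step 1: $h\le C_1/n$, for any fixed $C_1$.** Divide $[x_1-\rho,x_1+\rho]$ into cells of length $3C_1/n$. Independently, and with probability at least $c$, each cell contains exactly one point of $\Pi$, located in its middle third. Such a point produces a mode for every $h\le C_1/n$. With probability tending to $1$, there are more than $k$ such cells. This step is valid for every $\theta$.

**Step 2: $C_1/n\le h\le\varepsilon_1n^{-1/5}$.** Let $H=2^lC_1/n\le\varepsilon_1n^{-1/5}$, with $\varepsilon_1$ small. If $|t-x_1|\le\min\{\rho,(nH^3)^{-1/2}\}$, then $|\mu_h(t)|\le C\sqrt{nH}$ for $h\in[H,2H]$, by (6).

The process $h\mapsto h\{Z_h(t)-\mu_h(t)\}$ has independent centred increments, and its variance is of order $nH^3$ on $[H,2H]$. Apply Berry–Esseen to its value at $H$, and Kolmogorov's inequality to its increments on $[H,2H]$. If $C_1$ is large, we find that, with probability at least $c$, $Z_h(t)>0$ for all $h\in[H,2H]$. The same holds with the opposite sign.

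Values of $t$ spaced $2H$ apart give independent events. Group them into $q_H\ge c\min\{H^{-1},(nH^5)^{-1/2}\}$ consecutive pairs. A pair with signs $(+,-)$ gives a mode for all $h\in[H,2H]$. By Chebyshev's inequality, there are at most $k$ such pairs with probability at most $C/q_H$. The sum of these bounds over $H$ is at most $C\varepsilon_1^{5/2}+o(1)$.

We fix $\varepsilon_1$ so that $C\varepsilon_1^{5/2}\le\varepsilon$. This completes the proof when $j=1$.

**Step 3: $j\ge2$ and $\varepsilon_1n^{-1/5}\le h\le\varepsilon_2r_n$.** Here $\varepsilon_2\le1$ and $nr_n^{2m+1}=1$. For $H=2^l\varepsilon_1n^{-1/5}\le\varepsilon_2r_n$, put
$$M_H=M\min\{\sqrt{nH^5},\sqrt{r_n/H}\}.$$
We have $\sum_HM_H^{-2}\le C\varepsilon_1^{-5}M^{-2}$. So we can fix $M$ such that $M_H\ge1$ and all the events $\Omega_i(H,M_H)$ hold with probability at least $1-\varepsilon$. From here on, constants may depend on $\varepsilon_1$ and $M$, but not on $\varepsilon_2$.

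Call a zero $t$ of $Z_h$ *stable* if $\Pi(a,b]>0$ and no point of $\Pi$ lies within $1/n$ of $a$ or $b$. Such a $t$ is the mean of the points in its window. The window contains the same points for every $h'\in[h,h+1/n]$, so $t$ is a strict local maximum of each such $\hat f_{h'}$. We claim that, for fixed $h\in[H,2H]$,
$$\mathbb P\big(\Omega_i(H,M_H),\ Z_h\text{ has at most }k\text{ stable zeros in }[x_i-\rho,x_i+\rho]\big)\le CM_H^2\delta.\tag{16}$$

On $\Omega_i(H,M_H)$, (6), (7) and $M_H\sqrt{nH}\le MnH^3$ show that $Z_h$ has opposite signs at $x_i\pm C_3H$, for some constant $C_3$. They also show that, within distance $(C_3+1)H$ of $x_i$,
$$|\gamma_h-\nu|\le C_4\delta,\qquad|Z_h-\mu_h|+|\bar\Pi(a,b]|\le CM_H\sqrt{nH}.$$
Almost surely all jumps of $Z_h$ have size $1$, so $|Z_h|\le1$ somewhere between $x_i\pm C_3H$. Let $t$ be the point of $n^{-1}\mathbb Z$ just to the left of that place, and put $y=\Pi(a,b]$ and $z=\lfloor Z_h(t)\rfloor$. Then:

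- $|\mu_h(t)|\le CM_H\sqrt{nH}$, so by (6) $t$ belongs to a deterministic set of at most $CM_H\sqrt{nH}/\delta$ points;
- given $t$, the integer $y$ has at most $CM_H\sqrt{nH}$ possible values;
- $|z|\le C+R^+(1)$.

Now fix deterministic values of $(t,y,z)$, and let $T=\varepsilon_1^5/(8\delta^2)\le nH/8$. For $s\le T$, define
$$V^\pm(s)=\pm\Big(R^\pm(s)-\int_0^s\tilde\gamma^\pm\Big).$$
Here $\tilde\gamma^\pm(s)$ is the projection onto $[\nu-C_4\delta,\nu+C_4\delta]$ of
$$\frac2{nh}\big(y+\text{entries}-\text{exits}\big),$$
where we count the points that enter and leave the window as its centre moves from $t$ to $t\pm s/n$. The processes $V^\pm$ are independent $T$-walks. They do not depend on $\Pi$ in $F=[t,t+H/8]$.

On $\Omega_i(H,M_H)\cap\{\Pi(a,b]=y\}$, we have $Z_h(t\pm s/n)=Z_h(t)+V^\pm(s)$ between jumps. If also $\lfloor Z_h(t)\rfloor=z$, then each sweep of $z+V^\pm$ contains a zero of $Z_h$. This zero is at time distance at least $(w_0-1)/(2\nu)>1$ from both ends of the sweep, so it is stable.

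Let $E(t,y,z)$ be the event that $|z|\le C+R^+(1)$ and that each of $z+V^\pm$ has at most $k$ sweeps in $[0,T]$. Apply Lemma 3 to $V^-$, and to $V^+$ after time $1$. This gives
$$\sum_z\mathbb P(E(t,y,z))\le CT^{-1}\,\mathbb E\big[(1+R^+(1))^3\big]\le C\delta^2.$$
The variable $\Pi(F)$ is Poisson with mean of order $nH$. So, by (8),
$$\mathbb P\big(\Pi(a,b]=y,\ \lfloor Z_h(t)\rfloor=z\ \big|\ \Pi|_{F^c}\big)\le C\sup_q\frac{\mathbb P(\Pi(F)=q)}{\sqrt{1+q}}\le\frac C{nH}.$$
Summing over $z$, $y$ and $t$ bounds the probability in (16) by
$$C\cdot\frac{M_H\sqrt{nH}}\delta\cdot M_H\sqrt{nH}\cdot\frac{\delta^2}{nH}=CM_H^2\delta .$$
This proves (16).

The $m$ events in (16) are independent, and $M_H^2\delta\le M^2r_nH$. Cover each $[H,2H]$ by at most $2nH$ intervals $[h,h+1/n]$. The probability that all $\Omega_i(H,M_H)$ hold and that $N(\hat f_{h'})\le k$ for some $h'$ in the range of this step is then at most
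$$C\sum_HnH(r_nH)^m=C\sum_H(H/r_n)^{m+1}\le C\varepsilon_2^{m+1}.$$
This is less than $\varepsilon$ for small $\varepsilon_2$. Together with Steps 1 and 2 and the coupling, it gives $\mathbb P(h_{crit,k}<\varepsilon_2r_n)\le4\varepsilon+o(1)$. ∎

### A.8. Proof of Corollary 1

If $\theta<1$, Theorem 1 shows that assertions 2 and 3 both fail. If $\theta\ge1$, assertion 2 follows from Theorems 2 and 3, and Step 1 of A.7 gives $nh_{crit,k}\to\infty$ in probability.

If the kernel is a density, and a data-dependent bandwidth satisfies $h\to0$ and $nh\to\infty$ in probability, then $\|\hat f_h-f\|_1\to0$ in probability (Devroye and Györfi, 1985, Chapter 6). This gives assertion 3. ∎
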